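# Rejection-free and differentiable sampling from the PKBD distribution and the power-Saw family

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct exact random number generators for the Poisson Kernel-Based Distribution (PKBD) on the sphere in $\mathbb R^d$ that use no rejection and whose output can be differentiated with respect to the concentration $\rho$. The chord sampler, which recently removed rejection for this distribution, is discontinuous in $\rho$. Our first generator is a single algebraic formula that is analytic in the parameter and costs $O(d)$ operations. Its mean squared derivative is within a factor 2 of the minimum over all pathwise differentiable generators, and for fixed $\rho$ the factor tends to 1 as $d\to\infty$. The second generator covers every density proportional to $\|x-\rho\mu\|^{-\xi}$ with $\xi>0$. Given the normalizing constant, it needs 64 evaluations of a univariate density and $O(d)$ further operations in the worst case. Its output is locally Lipschitz in $(\rho,\xi)$, and its mean squared derivative in $\rho$ has a bound that involves $d$ and $\xi$ only through $\xi/(d-1)$.

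**Keywords and phrases:** Exact sampling, Poisson kernel, PKBD distribution, power-Saw family, pathwise derivative, spherical distributions.

## 1. Introduction

Distributions on the sphere serve as cluster models for normalized data and as latent distributions in models trained by stochastic gradients. Both uses need random number generators. The second also asks that a draw be a differentiable function of the parameters when the random input is held fixed (Kingma and Welling, 2014). This requirement has shaped the choice of spherical models (De Cao and Aziz, 2020; Sablica and Hornik, 2025).

The Poisson Kernel-Based Distribution (PKBD) of Golzy and Markatou (2020) was first sampled by rejection. Sablica, Hornik and Leydold (2023) found the optimal envelope within a family of angular central Gaussian (ACG) distributions and proved that its rejection constant is at most $2\sqrt{ed}$. This gives expected cost $O(d^{3/2})$. They also gave an adaptive rejection method with expected cost $O(d)$ after a setup.

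Two recent papers dispense with the rejection loop. Sablica and Hornik (2026) draw a random chord through the parameter point and select one of its ends. Among the densities proportional to $\|x-\rho\mu\|^{-\xi}$, which they call the power-Saw family, their construction is exact only for $\xi=d$ (the PKBD) and $\xi=d-2$. Devroye (2026) gives an acceptance-complement generator for any normalized univariate log-concave density with known mode.

Both methods decide between two candidates by a comparison with a uniform variate, so their output can jump when the parameter moves. Gradients are then usually obtained with a correction term (Naesseth et al., 2017) or from derivatives of the distribution function (Figurnov, Mohamed and Mnih, 2018). To our knowledge, a smooth closed-form generator valid in all dimensions has been available only for the spherical Cauchy exponent $\xi=2(d-1)$ (Kato and McCullagh, 2020).

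We give two exact generators with worst-case cost $O(d)$ whose output is differentiable in $\rho$. The first is an algebraic formula for the PKBD, and its mean squared derivative is optimal up to a factor 2 (Theorem 2). The second applies to every $\xi>0$ once the normalizing constant has been computed. Its operation count does not depend on $\rho$ or $\xi$, and its derivative satisfies one bound over the whole family (Theorem 4). Throughout, arithmetic operations, comparisons, elementary functions and uniform or normal variates have unit cost.

The proofs are collected in Appendix A.

## 2. PKBD distribution and the power-Saw family

Let $d\ge2$ and let $\upsilon_d$ be the uniform distribution on the unit sphere $\mathbb S^{d-1}$. For $\xi>0$, $0\le\rho<1$ and $\mu\in\mathbb S^{d-1}$, the power-Saw density with respect to $\upsilon_d$ is

$$\frac{\|x-\rho\mu\|^{-\xi}}{c_{d,\xi}(\rho)},\qquad c_{d,\xi}(\rho)=\int\|x-\rho\mu\|^{-\xi}\,d\upsilon_d(x). \tag{1}$$

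It is known that $c_{d,\xi}(\rho)={}_2F_1(\xi/2,\xi/2+1-d/2;d/2;\rho^2)$ (e.g., Liu and Peng, 2004). The PKBD has $\xi=d$ and $c_{d,d}(\rho)=1/(1-\rho^2)$. It is the harmonic measure of the unit ball at $\rho\mu$.

We reduce (1) to one dimension with the decomposition of Ulrich (1984), in the hyperbolic coordinate that Power (2026) uses for the von Mises-Fisher distribution. Let $\mathcal H$ be the class of positive, continuously differentiable probability densities $h$ on $\mathbb R$ with $h(0)=1$ and $h'(0)=0$ for which

$$\max\{-1,\min\{\gamma,1\}\}\ \text{ is nondecreasing, where }\ \gamma=-h'/h.$$

After a change of location and scale, $\mathcal H$ contains every positive, continuously differentiable log-concave density.

**Theorem 1.** *Put $n=d-1$ and $\delta=\log\frac{1+\rho}{1-\rho}$. Let $W$ have density*

$$f(w)=\frac{\cosh(w)^{\xi/2-n}\cosh(w-\delta)^{-\xi/2}}{\mathrm B(1/2,n/2)\,(1-\rho^2)^{\xi/2}\,c_{d,\xi}(\rho)}, \tag{2}$$

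*and let $Y$ be an independent uniform unit vector orthogonal to $\mu$. Then $X=\tanh(W)\mu+Y/\cosh(W)$ has density (1). The unique mode of $f$ is*

$$m=\tfrac12\left(\delta+\operatorname{arsinh}\big((\xi/n-1)\sinh\delta\big)\right). \tag{3}$$

*With $\sigma=1/f(m)$, the density $h(x)=\sigma f(m+\sigma x)$ belongs to $\mathcal H$, and $\sigma\le\pi+\delta$.*

Fix $d$, $\xi$ and $\mu$. A *generator* is a function $X(\rho)$ of $\rho$ and a random seed, whose law does not depend on $\rho$, such that $X(\rho)$ has density (1) for each $\rho$. We call it *pathwise differentiable* if almost every path $\rho\mapsto X(\rho)$ is locally Lipschitz, the derivative at each given $\rho$ exists almost surely, and the *sensitivity constant*

$$\mathcal S(\rho)=\mathbb E\|\partial_\rho X(\rho)\|^2$$

is locally bounded on $[0,1)$. Derivatives at $\rho=0$ are one-sided.

**Proposition 1.** *For every pathwise differentiable generator and every $\varphi\in C^1(\mathbb R^d)$,*

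$$\partial_\rho\,\mathbb E\varphi(X)=\mathbb E\big[\nabla\varphi(X)^\top\partial_\rho X\big]. \tag{4}$$

*Moreover, every such generator satisfies the following.*

1. *If $\xi=d$, then $\mathcal S(\rho)\ge \dfrac{d}{(d-1)(1-\rho^2)}$.*
2. *For all $\xi>0$, $\mathcal S(0)\ge\dfrac{\xi^2}{d(d-1)}$.*
3. *If $\xi=d-1$, there is no $\epsilon>0$ with $\mathcal S(\rho)=O((1-\rho)^{-2+\epsilon})$ as $\rho\to1-$.*

Thus one draw gives an unbiased gradient estimate, with variance at most $\mathcal S(\rho)\max_{\mathbb S^{d-1}}\|\nabla\varphi\|^2$.

The chord sampler violates (4). With $a=\rho\mu$ and $V\sim\upsilon_d$, it returns one of the points

$$a-(a^\top V)V\pm\sqrt{1-\rho^2+(a^\top V)^2}\;V.$$

At $\rho=0$ its derivative is almost surely $\mu-(\mu^\top V)V$. For $\varphi(x)=\mu^\top x$, the right side of (4) is then $1-1/d$, whereas the left side is 1.

## 3. Simulating with random planes

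The identity behind the chord sampler is a theorem of Malmheden (1934). Agranovsky, Khavinson and Shapiro (2010, Theorem 3.1) extend it as follows. For $1\le k<d$, the harmonic measure of the ball at $a$ is the average, over uniformly random $k$-planes through $a$, of the harmonic measures at $a$ of the $k$-dimensional sections.

We use $k=2$. The section is then a disc, whose harmonic measure is a Möbius image of the uniform distribution on the circle (McCullagh, 1996). No discrete choice remains.

**Theorem 2.** *Let $d\ge2$, let $(u_1,u_2)$ be a uniformly distributed orthonormal pair in $\mathbb R^d$, and put $P=u_1u_1^\top+u_2u_2^\top$. For $a=\rho\mu$ define*

$$X=a+(1-\|a\|^2)\frac{Ru_1+Pa}{\|Ru_1+Pa\|^2},\qquad R=\sqrt{1-\|a\|^2+\|Pa\|^2}. \tag{5}$$

*Then $X$ has the PKBD with parameters $\rho$ and $\mu$. For every pair $(u_1,u_2)$, the map $a\mapsto X$ is real analytic on the open unit ball. Its derivative in any unit direction has mean square at most $2/(1-\rho^2)$. The generator is pathwise differentiable, and with $B=\|P\mu\|^2$,*

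$$\mathcal S(\rho)=\frac1{1-\rho^2}\left(1+\mathbb E\frac{B}{1-\rho^2+\rho^2B}\right)\le\frac1{1-\rho^2}\left(1+\frac{2}{2+(d-2)(1-\rho^2)}\right). \tag{6}$$

By Proposition 1, no pathwise differentiable generator improves on (6) by more than the factor $2(d-1)/d$. In particular, (5) is optimal for $d=2$. It is asymptotically optimal whenever $d(1-\rho)\to\infty$. Algorithm 1 lists the steps.

**Algorithm 1** Generator for the PKBD with parameter $a=\rho\mu$ using a random plane

1. Sample independent $N_1,N_2\sim N(0,I_d)$
2. $(u_1,u_2)\leftarrow$ Gram-Schmidt orthonormalization of $(N_1,N_2)$
3. $p\leftarrow(u_1^\top a)u_1+(u_2^\top a)u_2$
4. $y\leftarrow p+\sqrt{1-\|a\|^2+\|p\|^2}\;u_1$
5. **return** $X\leftarrow a+(1-\|a\|^2)\,y/\|y\|^2$

Projecting (5) on $\mu$ gives a formula for the projected Saw distribution, which Sablica, Hornik and Leydold (2023) sample by adaptive rejection.

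**Corollary 1.** *Let $U_1,U_2$ be independent and uniform on $(0,1)$. Put $B=1-U_1^{2/(d-2)}$ for $d\ge3$ and $B=1$ for $d=2$, and let*

$$A=\rho B+\sqrt{B(1-\rho^2+\rho^2B)}\,\cos(\pi U_2),\qquad T=\rho+\frac{(1-\rho^2)A}{1-\rho^2+2\rho A}.$$

*Then $T$ has density proportional to $(1+\rho^2-2\rho t)^{-d/2}(1-t^2)^{(d-3)/2}$ on $(-1,1)$.*

For $\rho=0$ this is the symmetric beta generator of Ulrich (1984).

## 4. Simulating with randomized inversion

For general $\xi$ we have no closed form for the quantile function of (2). We construct instead a random probability measure whose mean is the target and whose quantile function is piecewise linear. Inverting this random measure gives an exact draw.

Let $h\in\mathcal H$. Let $V$ be uniform on $(0,1)$ and let $\eta$ be an independent standard exponential variate. Take the 16 nodes

$$y=\pm2\log\frac{8}{j-V},\qquad j=1,\dots,8,$$

which form a systematic sample in the sense of Madow and Madow (1944). Give them the weights

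$$p_y=\tfrac14e^{|y|/2}h(y),\qquad q_y=\tfrac14e^{|y|/2}e^{\eta}\,h(y+\eta\operatorname{sgn}y). \tag{7}$$

Write $\mathrm D_y$ for the unit mass at $y$ and $\Lambda_y$ for Lebesgue measure on the segment between $0$ and $y$. Put

$$\nu=\sum_y\left(\Big(p_y-\frac{q_y}{32}\Big)\mathrm D_y+\frac{p_y}{32}\Lambda_y\right),\qquad Z=\nu(\mathbb R). \tag{8}$$

The segments close the gaps between the atoms, which will make the output continuous in the parameters. The terms $q_y$ cancel the bias that the segments introduce.

The mass $Z$ is random, and dividing by it would again cause bias. We therefore take two independent copies $\nu_1,\nu_2$ with masses $Z_1,Z_2$ and set

$$\hat\nu=\kappa_1\nu_1+\kappa_2\nu_2,\qquad \kappa_1=\frac{1+Z_1-Z_2}{2Z_1},\qquad\kappa_2=\frac{1+Z_2-Z_1}{2Z_2}. \tag{9}$$

A similar two-candidate identity underlies tournament sampling (Dathathri et al., 2024).

Let $z_0<\dots<z_{32}$ be the 32 nodes together with $0$; they are almost surely distinct. Let $F_i=\hat\nu((-\infty,z_i])$, and let $k_i$ be the constant density of $\hat\nu$ on $(z_i,z_{i+1})$. For an independent uniform $U$ define

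$$Q=z_0+\sum_{i=0}^{31}\min\left\{z_{i+1}-z_i,\ \frac{(U-F_i)_+}{k_i}\right\}. \tag{10}$$

From here on, $C$ denotes an absolute constant that may change from line to line.

**Theorem 3.** *For every $h\in\mathcal H$, $\hat\nu$ is a probability measure and $Q$ has density $h$.*

*Suppose further that $h_\theta\in\mathcal H$ for $\theta$ in a product of intervals, and that $h_\theta(x)$ is continuously differentiable in $\theta$ for each $x$. Then $\theta\mapsto Q$ is almost surely locally Lipschitz, and at each given $\theta$ it is almost surely differentiable. With a dot denoting any partial derivative in $\theta$,*

$$\mathbb E\,\dot Q^2\le C\int(1+|x|)^3\,\frac{\dot h_\theta(x)^2}{h_\theta(x)}\,dx. \tag{11}$$

Combining Theorems 1 and 3 gives Algorithm 2.

**Algorithm 2** Generator for the power-Saw distribution with parameters $\xi$, $\rho$ and $\mu$ using randomized inversion

1. Compute $m$ and $\sigma=1/f(m)$ from (2) and (3), and let $h(x)=\sigma f(m+\sigma x)$
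2. Sample independent uniform $U,V_1,V_2$ and standard exponential $\eta_1,\eta_2$
3. Form $\nu_1,\nu_2$ by (7) and (8)  ▷ 64 evaluations of $h$
4. Form $\hat\nu$ by (9) and $Q$ by (10), and set $W\leftarrow m+\sigma Q$
5. Sample $N\sim N(0,I_d)$, set $Y\leftarrow N-(\mu^\top N)\mu$ and $Y\leftarrow Y/\|Y\|$
6. **return** $X\leftarrow\tanh(W)\mu+Y/\cosh(W)$

**Theorem 4.** *For all $d\ge2$, $\xi>0$ and $0\le\rho<1$, Algorithm 2 returns a vector with density (1). Given the denominator of (2), it uses at most $Cd$ operations. Its output is almost surely locally Lipschitz in $(\rho,\xi)$. It is pathwise differentiable, with*

$$\mathcal S(\rho)\le C\,\frac{\xi^2}{(d-1)^2}\;\frac{1+\log\frac{1+\rho}{1-\rho}}{(1-\rho^2)^2}. \tag{12}$$

By Proposition 1, the factor $\xi^2/(d-1)^2$ has the right order at $\rho=0$. The same proposition shows that the power 2 in the denominator cannot be lowered in a bound for the whole family.

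## 5. Comparison of the generators

Table 1 compares the methods by operation counts. We have not measured running times.

**Table 1.** *Exact generators for (1). An asterisk means that the normalizing constant is required.*

| Method | Exponent | Cost per draw | Dependence on $\rho$ |
|---|---|---|---|
| ACG envelope | $d$ | $O(d^{3/2})$ expected | through an acceptance test |
| Adaptive rejection | $d$ | $O(d)$ expected, after setup | through an acceptance test |
| Random chord | $d$, $d-2$ | $O(d)$ | through a Bernoulli choice |
| Acceptance-complement applied to (2)\* | $\xi\le2(d-1)$ | $O(d)$ | through an acceptance test |
| Möbius map | $2(d-1)$ | $O(d)$ | analytic |
| Algorithm 1 | $d$ | $O(d)$ | analytic, with (6) |
| Algorithm 2\* | all $\xi>0$ | $O(d)$ | locally Lipschitz, with (12) |

The fourth row follows from Devroye (2026), because (2) is log-concave for $\xi\le2(d-1)$. In that range, what Theorem 4 adds is differentiability and the bound (12). If no derivatives are needed, we do not expect Algorithm 2 to be faster than a well-tuned rejection method.

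## 6. Conclusions

The PKBD can be sampled in every dimension by one algebraic formula, without rejection, setup or a discrete choice. The formula gives unbiased pathwise gradients, and its sensitivity constant is within a factor 2 of the best possible.

Exact, pathwise differentiable sampling in worst-case linear time extends to the whole power-Saw family, at the price of computing the normalizing constant. We have not optimized the constants in this extension, and we do not know whether the logarithm in (12) can be removed.

## Appendix A: Proofs

*Proof of Theorem 1.* Under (1), $T=\mu^\top X$ has density

$$\frac{(1+\rho^2-2\rho t)^{-\xi/2}(1-t^2)^{(d-3)/2}}{\mathrm B(1/2,n/2)\,c_{d,\xi}(\rho)},$$

and the direction of $X-T\mu$ is uniform and independent of $T$. Substituting $t=\tanh w$ and using

$$1+\rho^2-2\rho\tanh w=(1-\rho^2)\frac{\cosh(w-\delta)}{\cosh w}$$

gives (2).

Let $G=-f'/f$, $v=2w-\delta$ and $v_*=2m-\delta$, so that $n\sinh v_*=(\xi-n)\sinh\delta$. The addition formulas give

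$$\begin{aligned}
G(w)&=(n-\xi/2)\tanh w+(\xi/2)\tanh(w-\delta)\\
&=n\,\frac{\sinh v-\sinh v_*}{\cosh v+\cosh\delta}
=n\,\frac{\sinh(w-m)\cosh(w+m-\delta)}{\cosh w\,\cosh(w-\delta)}.
\end{aligned} \tag{13}$$

Thus $G$ has the sign of $w-m$, and $m$ is the unique mode. Moreover,

$$G'(w)=2\,\frac{n\cosh v-G(w)\sinh v}{\cosh v+\cosh\delta}, \tag{14}$$

which is positive wherever $|G|\le n$.

If $v_*\ge0$, then $0<G<n$ on $(m,\infty)$, so $f(m)=\int_m^\infty Gf\le n$. If $v_*<0$, the same argument applies on $(-\infty,m)$. Hence $1/\sigma\le n$. It follows that $\gamma(x)=\sigma G(m+\sigma x)$ has a positive derivative wherever $|\gamma|\le1$, and so $h\in\mathcal H$.

It remains to bound $\sigma=\int f/f(m)$. If $\xi\le2n$, then $G/n$ is a convex combination of $\tanh w$ and $\tanh(w-\delta)$. Therefore $f/f(m)$ is at most $1/\cosh w$ for $w\le0$, at most 1 on $[0,\delta]$, and at most $1/\cosh(w-\delta)$ for $w\ge\delta$. This gives $\sigma\le\pi+\delta$.

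If $\xi>2n$, then $v_*\ge\delta$, and by (13)

$$|G(w)|=n\,|\tanh(w-m)|\,\frac{\cosh v+\cosh v_*}{\cosh v+\cosh\delta}\ge|\tanh(w-m)|.$$

Hence $f(w)/f(m)\le1/\cosh(w-m)$ and $\sigma\le\pi$. □

*Proof of Proposition 1.* For $\rho<\rho_1$, Minkowski's inequality gives

$$\big(\mathbb E\|X(\rho_1)-X(\rho)\|^2\big)^{1/2}\le\int_\rho^{\rho_1}\sqrt{\mathcal S(r)}\,dr. \tag{15}$$

The difference quotients of $\varphi(X)$ at $\rho$ are therefore bounded in $L^2$. They converge almost surely, hence in $L^1$, which proves (4).

Let $T=\mu^\top X$. Since $\partial_\rho X$ is orthogonal to $X$, (4) and the Cauchy-Schwarz inequality give

$$(\partial_\rho\mathbb ET)^2=\big(\mathbb E[(\mu-TX)^\top\partial_\rho X]\big)^2\le\mathbb E(1-T^2)\,\mathcal S(\rho).$$

For $\xi=d$, apply the Poisson formula to the harmonic polynomials $\mu^\top x$ and $(\mu^\top x)^2+(1-\|x\|^2)/d$. It yields $\mathbb ET=\rho$ and $\mathbb E(1-T^2)=(1-\rho^2)(d-1)/d$, and part 1 follows.

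For any $\xi$, the density (1) equals $1+\xi\rho\,\mu^\top x+O(\rho^2)$ as $\rho\to0$. At $\rho=0$ we thus have $\partial_\rho\mathbb ET=\xi/d$ and $\mathbb E(1-T^2)=(d-1)/d$, and part 2 follows.

For part 3, let

$$g(\rho)^2=\mathbb E\|X-\rho\mu\|^2=c_{d,d-3}(\rho)/c_{d,d-1}(\rho),$$

where the integral in (1) defines $c_{d,\xi}$ for all real $\xi$. We have $\|x-\rho\mu\|^2=(1-\rho)^2+\rho\|x-\mu\|^2$. As $\rho\to1-$, the numerator therefore has a finite positive limit, while the denominator has the order of

$$\int_0^1\frac{t^{d-2}\,dt}{((1-\rho)^2+t^2)^{(d-1)/2}}\asymp\delta.$$

So $g(\rho)\asymp\delta^{-1/2}\to0$. By (15), $g(\rho)\le g(\rho_1)+\int_\rho^{\rho_1}(1+\sqrt{\mathcal S})$. Suppose that $\mathcal S(\rho)=O((1-\rho)^{-2+\epsilon})$, where we may take $\epsilon<2$. Letting $\rho_1\to1-$ gives $g(\rho)=O((1-\rho)^{\epsilon/2})$, a contradiction. □

*Proof of Theorem 2.* Put $s=1-\|a\|^2$, $p=Pa$ and $b=a-p$, so that $R^2=s+\|p\|^2=1-\|b\|^2$. Since $R>\|p\|$, the denominator in (5) never vanishes, and $X$ is analytic in $a$.

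Condition on the plane $\Pi$ spanned by $u_1,u_2$, and identify it isometrically with $\mathbb C$. Then $u=u_1$ is uniform on the unit circle. The plane $a+\Pi$ cuts the ball in the disc with center $b$ and radius $R$. With $z=p/R$ we have $1-|z|^2=s/R^2$, and

$$X-b=R\left(z+\frac{1-|z|^2}{\bar u+\bar z}\right)=R\,\frac{u+z}{1+\bar zu}.$$

The last fraction is an automorphism of the unit disc that maps $0$ to $z$. Given $\Pi$, the law of $X$ is therefore the harmonic measure of the section at $a$. For $d=2$ this is the PKBD. For $d\ge3$, averaging over $\Pi$ gives the PKBD by the result quoted in Section 3.

Let a dot denote the derivative with respect to $a$ in a fixed unit direction, so that $\|\dot p\|^2+\|\dot b\|^2=1$. Write $X=b+Re^{i\phi}$ with $\phi=\arg u+2\arg(1+z\bar u)$. Then

$$\dot\phi=2\operatorname{Im}\sum_{k\ge1}\dot z(-z)^{k-1}\bar u^{\,k},\qquad \mathbb E[\dot\phi^2\mid\Pi]=\frac{2|\dot z|^2}{1-|z|^2}.$$

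With $\tau=b^\top\dot b$ we have $\dot R=-\tau/R$ and $R\dot z=\dot p+\tau p/R^2$. Since $\|\dot X\|^2=\|\dot b\|^2+\dot R^2+R^2\dot\phi^2$,

$$\mathbb E\big[\|\dot X\|^2\mid\Pi\big]=\|\dot b\|^2+\frac{\tau^2}{R^2}+\frac{2R^2}{s}\Big\|\dot p+\frac{\tau p}{R^2}\Big\|^2. \tag{16}$$

Expanding the square and using $\|p\|^2=R^2-s$, the right side equals

$$\|\dot b\|^2-\frac{\tau^2}{R^2}+2\|\dot p\|^2+\frac2s\big(\|p\|^2\|\dot p\|^2+2\tau\,p^\top\dot p+\tau^2\big).$$

The last bracket is at most $(\|p\|\|\dot p\|+\|b\|\|\dot b\|)^2\le\rho^2$. Hence (16) is at most $2+2\rho^2/s=2/s$. In particular, the generator is pathwise differentiable.

In the direction $\mu$ we have $\|\dot b\|^2=1-B$, $\tau=\rho(1-B)$, $R^2=s+\rho^2B$ and $\dot p+\tau p/R^2=P\mu/R^2$. So (16) becomes

$$\frac{1-B}{R^2}+\frac{2B}{sR^2}=\frac1s\left(1+\frac{B}{s+\rho^2B}\right).$$

This is concave in $B$, and $\mathbb EB=2/d$. Jensen's inequality completes the proof of (6). □

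*Proof of Corollary 1.* For $d\ge3$, the variable $B=\|P\mu\|^2$ has the beta distribution with parameters $1$ and $(d-2)/2$. For $d=2$ it equals 1. Given $\Pi$, the variable $\mu^\top u_1$ is distributed as $\sqrt B\cos(\pi U_2)$. Put $A=\mu^\top(Ru_1+Pa)=R\mu^\top u_1+\rho B$. Then $\|Ru_1+Pa\|^2=1-\rho^2+2\rho A$, and (5) shows that $T$ is distributed as $\mu^\top X$. □

*Proof of Theorem 3.* We proceed in five steps.

*Step 1: the shape of $h$.* Since $x\gamma(x)\ge0$, the density $h$ is unimodal and $h\le1$. Let $M_+$ and $M_-$ be its masses on the two half-lines. We adapt the chord argument of Devroye (1984).

The set $\{x\ge0:\gamma(x)<1\}$ is an interval containing $0$ on which $\log h$ is concave. For $x$ in this interval and $\ell=-\log h(x)$,

$$M_+\ge x\int_0^1e^{-\ell t}\,dt\ge\frac{x}{1+\ell}.$$

Hence $\int_0^x(1-\gamma)=x-\ell\le M_+(1+\ell)-\ell\le M_+$. Consequently $\int_0^\infty(1-\gamma)_+\le M_+$. The negative half-line is treated in the same way, and we obtain

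$$h(\pm(y+t))\le h(\pm y)\,e^{M_\pm-t},\qquad y,t\ge0. \tag{17}$$

In particular $h(\pm y)\le\min\{1,e^{M_\pm-y}\}$ for $y\ge0$. Also $q_y\le e\,p_y$ at every node, so $\nu$ is a positive measure.

*Step 2: the mean of $\nu$.* The points $t_j=(j-V)/8$ are uniform on the intervals $((j-1)/8,j/8)$. Substituting $|y|=-2\log t$ gives, for measurable $g\ge0$,

$$\mathbb E\sum_y\tfrac14e^{|y|/2}g(y)=\int_{\mathbb R}g. \tag{18}$$

For $x>0$ we have $\mathbb E[e^\eta h(x+\eta)]=\int_x^\infty h$. By (18), the mean of the atomic part of $\nu$ has density $h(x)-\frac1{32}\int_x^\infty h$ at $x>0$. The mean of the continuous part has density $\frac1{32}\int_x^\infty h$. The case $x<0$ is symmetric. Thus $\mathbb E\nu$ has density $h$, and $\mathbb EZ=1$.

*Step 3: the range of $Z$.* Write $Z=H_0+(H_1-H_2)/32$, where

$$H_0=\sum_yp_y,\qquad H_1=\sum_y|y|\,p_y,\qquad H_2=\sum_yq_y.$$

We have $H_0=\sum_\pm\sum_jr_\pm(t_j)$ with $r_\pm(t)=h(\mp2\log t)/(4t)$ on $(0,1)$. On each half-line the sign of $1/2-|\gamma(x)|$ is nonincreasing in $|x|$, so $r_\pm$ is unimodal. By Step 1, $r_\pm\le e^{M_\pm/2}/4$.

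Each set $\{r_\pm>\lambda\}$ is an open interval. The number of points $t_j$ in it therefore differs by at most one between any two values of $V$. Integrating over $\lambda$, any two values of $H_0$ differ by at most

$$\frac{e^{M_+/2}+e^{M_-/2}}4\le\frac{1+\sqrt e}4<\frac23,$$

where we used convexity and $M_++M_-=1$. Since $\mathbb EH_0=1$ by (18), it follows that $1/3\le H_0\le5/3$. Hence $0\le H_2\le eH_0<4.6$.

Next, $|y|p_y\le\frac14|y|e^{M_\pm-|y|/2}\le\frac12e^{M_\pm-1}$, so $0\le H_1\le4(1+1/e)<5.5$. Altogether,

$$\frac14<Z_i<2,\qquad|Z_1-Z_2|\le\frac23+\frac{10.1}{32}<0.99,\qquad\frac1{400}\le\kappa_i\le4. \tag{19}$$

*Step 4: exactness.* By (19), $\hat\nu$ is positive, and its mass is $\kappa_1Z_1+\kappa_2Z_2=1$. Independence and $\mathbb EZ=1$ give $\mathbb E[\kappa_i\mid\nu_i]=1/2$. Therefore $\mathbb E\hat\nu=\mathbb E\nu$.

The segments of the two extreme nodes cover $[z_0,z_{32}]$, so all $k_i$ are positive. Formula (10) is then the quantile function of $\hat\nu$ evaluated at $U$. Thus $Q$ has conditional law $\hat\nu$ and unconditional density $h$.

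*Step 5: the derivative.* The 64 points at which $h_\theta$ is evaluated do not depend on $\theta$. So $F_i$ and $k_i>0$ are continuously differentiable in $\theta$, and (10) is locally Lipschitz. It is differentiable at $\theta$ unless $U$ is one of the finitely many values $F_i$ and $F_i+k_i(z_{i+1}-z_i)$.

Write $\hat\nu=\sum_y(\alpha_y\mathrm D_y+\beta_y\Lambda_y)$, with the sum over all 32 nodes. Let $F$ be its distribution function and $k$ the density of its continuous part. Outside the exceptional values of $U$, we have $\dot Q=0$ if $Q$ is an atom and $\dot Q=-\dot F(Q)/k(Q)$ otherwise. For almost every $x\in(0,z_{32})$,

$$1-F(x)=\sum_{y>x}\big(\alpha_y+\beta_y(y-x)\big),\qquad k(x)=\sum_{y>x}\beta_y.$$

For $x<0$ there are symmetric formulas for $F(x)$ and $k(x)$. Averaging over $U$ and applying the Cauchy-Schwarz inequality to the sums gives

$$\mathbb E_U\dot Q^2=\int_{z_0}^{z_{32}}\frac{\dot F(x)^2}{k(x)}\,dx\le\sum_y|y|\,\frac{(|\dot\alpha_y|+|y||\dot\beta_y|)^2}{\beta_y}. \tag{20}$$

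For a node of $\nu_i$ we have $\alpha_y=\kappa_i(p_y-q_y/32)$ and $\beta_y=\kappa_ip_y/32$. By (19), $\beta_y\ge p_y/C$ and

$$|\dot\alpha_y|+|y||\dot\beta_y|\le C\big((1+|y|)(|\dot\kappa_i|p_y+|\dot p_y|)+|\dot q_y|\big).$$

Define, with the sum over the nodes of $\nu_i$,

$$\Sigma_i=\sum_y\frac{(1+|y|)^3\dot p_y^2+(1+|y|)\dot q_y^2}{p_y}.$$

We have $|\dot Z_i|\le\sum_y((1+|y|)|\dot p_y|+|\dot q_y|)$ and $\sum_yp_y\le5/3$, so Cauchy-Schwarz gives $\dot Z_i^2\le C\Sigma_i$. By (9) and (19), $\dot\kappa_i^2\le C(\Sigma_1+\Sigma_2)$. Also $\sum_y(1+|y|)^3p_y\le C$, because $p_y\le e^{1-|y|/2}$. Hence (20) is at most $C(\Sigma_1+\Sigma_2)$.

By (18), the terms of $\Sigma_i$ containing $\dot p_y$ have expectation $\int(1+|x|)^3\dot h^2/h$. The terms containing $\dot q_y$ with $y>0$ have expectation

$$\int_0^\infty\frac{1+y}{h(y)}\int_y^\infty e^{x-y}\,\dot h(x)^2\,dx\,dy\le e\int_0^\infty\Big(x+\frac{x^2}2\Big)\frac{\dot h(x)^2}{h(x)}\,dx,$$

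since $e^{x-y}/h(y)\le e/h(x)$ by (17). The negative nodes are handled in the same way, and (11) follows. □

*Proof of Theorem 4.* The quantities $m$, $\sigma$ and $h(x)$ are smooth in $(\rho,\xi)$. Exactness, the Lipschitz property and almost sure differentiability therefore follow from Theorems 1 and 3. Given the denominator of (2), steps 1 to 4 of the algorithm take a bounded number of operations, and steps 5 and 6 take $O(d)$.

It remains to prove (12). Let a dot denote $\partial_\delta$, and put $L=\xi/n$. Since $f'(m)=0$,

$$K(w):=\partial_\delta\log\frac{f(w)}{f(m)}=\frac\xi2\big(\tanh(w-\delta)-\tanh(m-\delta)\big).$$

By (13) and the inequality $\cosh(x-y)\le2\cosh x\cosh y$, for $w\ne m$,

$$0\le\frac{K(w)}{G(w)}=\frac L2\,\frac{\cosh w}{\cosh(m-\delta)\cosh(w+m-\delta)}\le L. \tag{21}$$

We have $\partial_\delta G=-K'$. Differentiating $G(m)=0$ thus gives $\dot m=K'(m)/G'(m)$, which lies in $[0,L]$ by (21).

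Differentiating $\sigma=\int f/f(m)$ gives $\dot\sigma=\sigma\int Kf$. This is permitted because $K$ is bounded and $f$ decays exponentially, locally uniformly in $\delta$. On either side of $m$ the integral of $|G|f$ is $1/\sigma$, and $K$ changes sign at $m$. So (21) gives $|\dot\sigma|\le L$.

With $w=m+\sigma x$, it follows that

$$\left|\frac{\dot h(x)}{h(x)}\right|=\big|K(w)-G(w)(\dot m+\dot\sigma x)\big|\le L(1+|x|)\frac{|\gamma(x)|}\sigma.$$

Now $\dot W=\dot m+\dot\sigma Q+\sigma\dot Q$, and $\mathbb EQ^2\le C$ because $h(x)\le e^{1-|x|}$. Hence (11) yields

$$\mathbb E\dot W^2\le CL^2(1+J),\qquad J=\int\psi\gamma^2h,\qquad\psi(x)=(1+|x|)^5. \tag{22}$$

To bound $J$, let $D(v)=n\cosh v/(\cosh v+\cosh\delta)$. Since $|\cosh v-\cosh v_*|\le|\sinh v-\sinh v_*|$, (13) gives

$$|D(v)-D(v_*)|=\frac{n\cosh\delta\,|\cosh v-\cosh v_*|}{(\cosh v+\cosh\delta)(\cosh v_*+\cosh\delta)}\le|G(w)|.$$

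By (14), $|G'(w)-G'(m)|\le4|G(w)|$. Equivalently,

$$|\gamma'(x)-\gamma'(0)|\le4\sigma|\gamma(x)|. \tag{23}$$

Integrating from $0$ to $x$ gives

$$\gamma'(0)|x|\le|\gamma(x)|+4\sigma\log(1/h(x)).$$

Multiply this by $h(x)$ and integrate over $\mathbb R$. We have $\int|x|h\ge1/4$ because $h\le1$. Further, $\int|\gamma|h=\int|h'|=2$ and $\int h\log(1/h)\le\int\sqrt h\le C$. Therefore $\gamma'(0)\le C(1+\sigma)$.

Since $\gamma h=-h'$ and $\gamma$ is bounded, integration by parts and (23) give

$$J=\int h(\psi'\gamma+\psi\gamma')\le(5+4\sigma)\int\psi|h'|+\gamma'(0)\int\psi h.$$

Here $\int\psi h\le C$ and $\int\psi|h'|=2+\int|\psi'|h\le C$. Thus $J\le C(1+\sigma)$, which is at most $C(1+\delta)$ by Theorem 1.

Finally, $d\delta/d\rho=2/(1-\rho^2)$, so

$$\|\partial_\rho X\|=\frac{2|\dot W|}{(1-\rho^2)\cosh W}\le\frac{2|\dot W|}{1-\rho^2}.$$

Together with (22) this proves (12). In particular $\mathcal S$ is locally bounded, and the generator is pathwise differentiable. □
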